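# Streaming Low-Rank Approximation in Place: A Constant Error Ratio from Exactly k Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequent Directions (FD) reads the rows of a matrix once, keeps $l$ rows, and returns a rank-$k$ projection whose squared error is at most $(l+1)/(l+1-k)$ times optimal. When the memory holds only the $k$ rows of the answer, this ratio is $k+1$. We show that it can be made an absolute constant. Our algorithm is randomized, makes one pass over any matrix in any fixed order, and stores $k$ rows together with $O(k^2)$ further numbers. We also show that randomness is necessary among algorithms of this type: for all $k\le l$, no deterministic rule for mixing $l$ stored rows has a better worst-case ratio than FD. In particular, no choice of weights in Generalized Frequent Directions does.

**Keywords:** Frequent Directions, Streaming PCA, Oversampling, Relative Error, Online Algorithms

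## 1. INTRODUCTION

The rows $a_1,a_2,\dots\in\mathbb R^d$ of a matrix $A$ arrive one at a time. An algorithm keeps $l$ vectors of $\mathbb R^d$ between arrivals and finally outputs a matrix $B$ with at most $k\le l$ rows. **We measure it by the ratio**
$$\|A-\pi_B(A)\|_F^2\,\big/\,\|A-A_k\|_F^2 ,$$
where $\pi_B$ projects onto the row space of $B$ and $A_k$ is the best rank-$k$ approximation.

The usual way to make this ratio constant is to oversample, for example with $l=2k$. A user with room for $l$ rows is then promised the accuracy of rank $l/2$. On a decaying spectrum this can be far worse than the accuracy of rank $l$.

Liao [10] introduced Generalized Frequent Directions (GFD), which shrinks each singular value with its own weight, and asked whether other rules can do better than the known ones. We study the strongest form of that question: **can a streaming algorithm compete with the best subspace that fits in its own memory?**

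### 1.1 Summary of the contributions

1. **A constant ratio with $l=k$** (Theorem 1). With probability $0.99$ the ratio is $O(1)$, using $kd+O(k^2)$ numbers besides the current row. A $k$-dimensional subspace has $k(d-k)$ parameters, so the memory is $1+o(1)$ times the size of the answer as $d/k\to\infty$. The best published ratio that we know at $l=k$ is $k+1$.
2. **FD is the best deterministic rule** (Theorem 2). The ratio $(l+1)/(l+1-k)$ cannot be improved by any deterministic mixing rule. This class contains GFD. It also contains our algorithm once its random choices are fixed.

We work in exact real arithmetic. The constant in Theorem 1 is large, and we have not optimized it.

### 1.2 The idea

- A random projection to $O(k)$ coordinates shows which directions matter, at a cost of $O(k^2)$ numbers. The difficulty is to hold those directions in $\mathbb R^d$.
- Slightly more than $k$ directions may matter, so a few must be left out. We call these *holes* and choose them at random among the light directions.
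- When the holes become heavy, we draw new ones. Each redraw at least halves the effective number of light directions.
- Paying for every generation of holes would cost a factor $\log k$. However, a random hole is almost uncorrelated with all the other errors, so a little further mass restores it. The cost of the old holes forms a geometric series.

### 1.3 Background: paging

The ratio of FD has the same form as the Sleator–Tarjan ratio for paging [12]. Choosing holes among directions that have not yet become heavy is borrowed from the marking algorithm of Fiat et al. [5]. Paging charges for every eviction, and a logarithm is unavoidable there. Here only the final subspace is charged.

## 2. PREVIOUS ALGORITHMS AND THE NEW ALGORITHM

### 2.1 Previous algorithms

**Shrinkage.** FD is due to Liberty [11], and its relative error bound to Ghashami and Phillips [8]. A buffer of $l+1$ rows, one of them free, gives the ratio $(l+1)/(l+1-k)$. Weighted variants appear in [7, 10].

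*Advantages:* they are deterministic and also bound the covariance error. *Disadvantages:* the ratio at $l=k$ is at least $k+1$.

**Random test matrices.** A Gaussian sketch with $l$ columns gives the expected ratio $1+k/(l-k-1)$ [9], and the Nyström method achieves this in one pass [13].

*Advantages:* the sketch is linear. *Disadvantages:* the bound is constant only when $l-k=\Omega(k)$.

**Row selection.** Volume sampling chooses $k$ rows of $A$ with expected ratio $k+1$ [4].

*Advantages:* the output consists of actual rows. *Disadvantages:* $k+1$ is optimal for row subsets, even offline.

Woodruff [14] proved that ratio $1+\epsilon$ requires $\Omega(dk/\epsilon)$ bits. Buzaglo et al. [2] obtain additive regret bounds with $O(kd)$ memory. Woodruff and Zhou [15] limit how much a near-optimal subspace changes along a stream. These results do not determine the ratio at $l=k$.

### 2.2 Our algorithm

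Let $C$ be positive semidefinite (PSD), with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ padded with zeros. Define
$$T(C)=\sum_{i>k}\lambda_i,\qquad \theta(C)=\min_{0\le j<k}\frac{\sum_{i>j}\lambda_i}{k-j}.$$
Both are nondecreasing in $C$.

Write $\|z\|_C^2=z^TCz$. If $C$ is positive definite on a subspace $S$ with basis $O$, put
$$K(C,S)=O(O^TCO)^{-1}O^T,\qquad \Xi(C,S)=C-CK(C,S)C .$$
Then $K(C,S)C$ is the $C$-orthogonal projector onto $S$, and $z^T\Xi z=\min_{y\in S}\|z-y\|_C^2$. Hence the *residual* $\Xi$ vanishes on $S$, increases with $C$, and decreases with $S$. The matrix $K$ decreases with $C$.

Each row $a$ has a *feature vector* $f=\Phi^Ta\in\mathbb R^m$. Here $m=O(k\log(1/\delta))$, and the entries of $\Phi$ are $O(k+\log(1/\delta))$-wise independent signs divided by $\sqrt m$. For any fixed $k$-dimensional subspace, with probability at least $1-\delta/2$ the map $\Phi^T$ preserves all squared norms in it within a factor $1\pm\frac12$ [3].

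The algorithm keeps the feature covariance $C$, a feature subspace $S=S_0\oplus W$, a cap $b$, and a hole matrix $X$ with columns in $S_0$. Initially $C=0$, and the matrices $B$ and $R$ have no rows. Set $c_0=2048$ and $c_1=2+224c_0$.

**Algorithm 1: one step, on a row $a$ with features $f$**

1. If a phase is running:
   - *Grow.* Take an orthonormal basis of the eigenspace of $\Xi(C,S)$ for the eigenvalue $b$. For all its vectors $v$ simultaneously, append $w=v-K(C,S)Cv$ to $W$.
   - *Cut.* Take the largest $\gamma\le1$ with $\|\Xi(C+\gamma ff^T,S)\|\le b$. If $\gamma<1$, return $\sqrt{1-\gamma}\,a$ to the head of the stream and multiply $a$ and $f$ by $\sqrt\gamma$.
2. Set $C\leftarrow C+ff^T$.
3. If $\operatorname{rank}C\le k$, set $\Omega=\operatorname{range}C$. Otherwise:
   - If no phase is running, or $\theta(C)>2\theta_p$, or $T(C)>2T_p$, call NewPhase.
   - Else, if an epoch is running and $\operatorname{tr}(\Sigma K(C,S_0))<\xi$, that epoch *expires*. Call NewEpoch.
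   - Set $\Omega=(S_0\cap X^\perp)\oplus W$.
4. With $O$ a basis of $\Omega$, set $B\leftarrow O^T(R^TB+fa^T)$ and then $R\leftarrow(O^TCO)^{-1}O^TC$.

**Algorithm 2: NewPhase**

1. Set $\theta_p=\theta(C)$, $T_p=T(C)$ and $r_p=T_p/\theta_p$.
2. Begin the *opening stage*. Let $S_0$ be spanned by those of the top $k$ eigenvectors of $C$ whose eigenvalue is at least $\theta_p/2$. Set $W=0$ and $b=\theta_p$, and let $X$ be empty.
3. If $r_p\ge1/8$, set $s=s_p=\lceil20r_p\rceil$ and call NewEpoch.

**Algorithm 3: NewEpoch**

1. Set $D=\big(K(C,S_0)-I/(8\theta_p)\big)_+$ and $\varphi=\theta_p\operatorname{tr}D$.
2. If $\varphi\ge c_0s$, begin an *epoch*. Set $\Sigma=D/\operatorname{tr}D$. Draw $X$ with $s$ independent $N(0,\Sigma)$ columns. Draw $\xi$ uniformly from $[1/(32\theta_p),1/(16\theta_p)]$.
3. Otherwise begin the *closing stage*, which has no epochs and lasts until the phase ends. Let $S_0$ be spanned by the eigenvectors of $C$ with eigenvalue at least $4\theta_p$. Set $W=0$ and $b=4(1+2c_1)\theta_p$, and let $X$ be empty.

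The output is $B$.

## 3. ANALYSES

### 3.1 Notations

- $\lesssim$ hides an absolute constant, and $\|\cdot\|$ is the operator or Euclidean norm. For a matrix $Y$, $\|Y\|_C^2=\operatorname{tr}Y^TCY$.
- Cutting does not change $A^TA$. We let $A$ be the matrix of cut rows, numbered by steps $t=1,\dots,n$, and put $F=A\Phi$.
- $C_t,S_t,\Omega_t$ are the values after step $t$, and $\Pi_t=K(C_t,\Omega_t)C_t$.
- $P_0$ is the orthogonal projector onto $S_0$.
- Outside Lemma 1, $\theta=\theta(C_n)$ and $T=T(C_n)$.

We fix $\Phi$ until the end of the proof of Theorem 1. The *schedule* consists of the cuts, phases, stages, epochs and spaces $S_t$. It depends on the thresholds $\xi$ but not on the holes. Given the thresholds, the holes $X_e$ of different epochs are independent. We write $\mathbb E_X$ for the expectation over them.

The product $\theta_pT_p$ at least doubles from one phase to the next, so
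$$\sum_p\sqrt{\theta_pT_p}\lesssim\sqrt{\theta T}.\tag{1}$$

### 3.2 Two lemmas on the schedule

**Lemma 1 Motivation:** The number $T/\theta$ bounds how many directions are uncertain.

**Lemma 1.** Let $C$ be PSD of rank above $k$, with $\theta=\theta(C)$ and $r=T(C)/\theta$.

(a) We have $r\le k$ and $\lambda_{k-\lceil r\rceil+1}\le\theta$. At most $2r$ of $\lambda_1,\dots,\lambda_k$ are below $\theta/2$.

(b) Suppose $C\succeq\beta P_0$ with $\beta>0$ and $\dim S_0=h$. If $\lambda_i\le\beta/2$, then $i>h$ and $\lambda_{i-h}(\Xi(C,S_0))\le2\lambda_i$.

**Proof.** (a) Let $j$ attain the minimum defining $\theta$. Then $\theta(k-j)\ge T(C)$, so $k-j\ge\lceil r\rceil$. Since $\sum_{i>j+1}\lambda_i\ge\theta(k-j-1)$, we also have $\lambda_{j+1}\le\theta$. If exactly $q\ge1$ of the top $k$ eigenvalues are below $\theta/2$, then $\theta q\le T(C)+q\theta/2$.

(b) Let $y$ lie in the span of the eigenvectors numbered $i,i+1,\dots$. Then $\|P_0y\|^2\le\|y\|^2/2$. So $y\mapsto z=(I-P_0)y$ is injective, and
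$$z^T\Xi z\le\|y\|_C^2\le2\lambda_i\|z\|^2 .$$
For $i\le m$ its image has codimension $i-1-h$ in $S_0^\perp$, and Courant–Fischer applies. The case $i>m$ is trivial. □

**Lemma 2 Motivation:** We check that the algorithm fits in $k$ rows and that each epoch makes progress.

**Lemma 2.** At every step of phase $p$,
$$\dim\Omega_t\le k,\qquad \dim W\lesssim r_p,\qquad \|\Xi(C_t,S_t)\|\le b\lesssim\theta_p,\qquad \operatorname{tr}\Xi(C_t,S_t)\lesssim T_p .$$
Every epoch has $\|\Sigma\|\le2/\varphi$. Successive epochs of a phase satisfy $\varphi_{e+1}\le\varphi_e/2$.

**Proof.** The bound $\|\Xi\|\le b$ holds when a stage begins, and cutting preserves it. Each appended $w$ is $C$-orthogonal to $S$, with $Cw=bv$ and $\|w\|_C^2=b$. Thus $C$ stays positive definite on $S$. Each $v$ is orthogonal to the previous $S$ and lies in the new one, so the vectors $v$ of a stage are orthonormal.

Put $\Xi_0=\Xi(C_t,S_0)$ and suppose $\lambda_{q+1}(\Xi_0)\le\alpha<b$. Every $v$ used so far satisfies $bvv^T\preceq\Xi_0$. Hence its component outside the top $q$ eigenvectors of $\Xi_0$ has squared norm at most $\alpha/b$. Therefore
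$$\dim W\le\frac q{1-\alpha/b},\qquad \operatorname{tr}\Xi(C_t,S_t)\le qb+\sum_{i>q}\lambda_i(\Xi_0).\tag{2}$$

*Opening stage.* Here $C_t\succeq\frac{\theta_p}2P_0$ and $k-2r_p\le h\le k$. Since $T(C_t)\le2T_p$, we have $\lambda_i(C_t)\le\theta_p/4$ for $i>k+\lfloor8r_p\rfloor$. By Lemma 1(b), we may use (2) with $\alpha=\theta_p/2$ and $q=k+\lfloor8r_p\rfloor-h\le10r_p$. This gives $\dim W\le20r_p$ and a trace of at most $14T_p$.

If $r_p<1/8$, then $q=0$ and $W=0$. Otherwise $X$ almost surely has rank $s\ge\dim W$. In both cases $\dim\Omega_t\le k$.

*Closing stage.* When this stage begins, each eigenvalue below $4\theta_p$ of the compression of $C$ to the old $S_0$ contributes at least $1/8$ to $\varphi$. Since $\varphi<c_0s\le28c_0r_p$, interlacing shows that the new $S_0$ has dimension $h\ge k-c_1r_p$.

Put $g=\lceil r_p/2\rceil$. Throughout the phase $T(C_t)/\theta(C_t)\ge r_p/2$, so Lemma 1(a) gives $\lambda_{k-g+1}(C_t)\le2\theta_p$. By Lemma 1(b), we may use (2) with $\alpha=4\theta_p$ and $q=k-g-h\le c_1r_p$. Then
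$$\dim W\le q+q/(2c_1)\le q+g=k-h.$$
The trace is at most $qb+4g\theta_p+4T_p\lesssim T_p$, because $r_p\ge1/8$.

*Epochs.* We have $\|K(C_t,S_0)\|\le2/\theta_p$, so $\|\Sigma\|\le2/\varphi$. Put $\beta=1/(8\theta_p)$. Let $K'$ be the value of $K(C,S_0)$ when the epoch expires, and let $P$ project onto its eigenvectors with eigenvalue above $\beta$. Then $K'-\beta I\preceq D$ and $\beta P\preceq K'$. Hence
$$\operatorname{tr}(K'-\beta I)_+\le\operatorname{tr}PD\le\frac{\operatorname{tr}K'D}{\beta}<\frac\xi\beta\operatorname{tr}D\le\frac12\operatorname{tr}D.\qquad\square$$

### 3.3 Four lemmas on the error

For $\omega\in\mathbb R^m$, run the projectors backward:
$$\omega_{n+1}=\omega,\qquad\omega_t=\Pi_t\omega_{t+1},\qquad\delta_t=\omega_{t+1}-\omega_t,\qquad u_t=f_t^T\omega_t .$$
Step 4 says that $Y_t=B_t^TR_t$ satisfies $Y_t=(Y_{t-1}+a_tf_t^T)\Pi_t$. So $Y_n\omega=A^Tu$, and **$A^Tu$ lies in the row space of the output**. Summation by parts gives
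$$F^Tu=C_n\omega-\sum_tC_t\delta_t .\tag{3}$$

The vector $\delta_t$ lies in the following subspace $N_t$, which is $C_t$-orthogonal to $\Omega_t$:

- $N_t=\operatorname{range}(I-\Pi_t)$, if $t$ precedes the first phase or is the last step of a stage (including $t=n$);
- $N_t=(I-\Pi_t)S_{t+1}$, if $t$ is the last step of an epoch but not of a stage;
- $N_t$ is the span of the vectors $w$ appended at step $t+1$, otherwise.

Let $\mathsf P_t$ be the orthogonal projector onto $C_t^{1/2}N_t$. Define
$$L_t=C_t^{1/2}\mathsf P_tC_t^{1/2},\qquad L=\sum_tL_t,\qquad d_t=C_t^{1/2}\delta_t=\mathsf P_tC_t^{1/2}\omega_{t+1}.$$
Then $\sum_tC_t\delta_t=\mathsf Ld$, where $d$ stacks the $d_t$ and $\mathsf L=[C_t^{1/2}\mathsf P_t]_t$ satisfies $\mathsf L\mathsf L^T=L$. From the three cases,
$$L=L^0+\sum_eH_e,\qquad H_e=\Xi(C_\tau,\Omega_\tau)-\Xi(C_\tau,S_\tau),$$
where $\tau$ is the last step of epoch $e$.

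Each stage contributes two terms to $L^0$: its final $\Xi(C,S)$, and $b\sum vv^T$. So $L^0$ is determined by the schedule, and Lemma 2 with (1) gives $\|L^0\|_F\lesssim\sqrt{\theta T}$. Among the matrices $L_t$, only $L_\tau$ depends on $X_e$.

**Lemma 3 Motivation:** If each projection alone barely moves a vector, the whole sequence barely moves it. This is a version, with a changing metric, of the union bound for sequential projections [6].

**Lemma 3.** For every $\eta$ and $i\le j$,
$$\|\omega_i-\eta\|_{C_{i-1}}^2+\sum_{t=i}^j\Big[(u_t-f_t^T\eta)^2+\|d_t-\mathsf P_tC_t^{1/2}\eta\|^2\Big]=\|\omega_{j+1}-\eta\|_{C_j}^2+\sum_{t=i}^j\eta^TL_t\eta .$$
In particular, $\sum_{t=i}^j\|d_t\|^2$ is at most four times the right side, and $\|u\|^2+\|d\|^2=\|\omega\|^2_{C_n}$.

**Proof.** We have the orthogonal decomposition
$$C_t^{1/2}(\omega_t-\eta)=(I-\mathsf P_t)C_t^{1/2}(\omega_{t+1}-\eta)-\mathsf P_tC_t^{1/2}\eta .$$
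Take squared norms, use $C_t=C_{t-1}+f_tf_t^T$, and telescope. The last claim is the case $\eta=0$. □

The proof applies to any sequence of subspaces in place of the $\Omega_t$, with corresponding $N_t$.

**Lemma 4 Motivation:** The loss $H_e$ lies almost entirely along the hole $X_e$.

For a fixed epoch, write $K_t=K(C_t,S_0)$ for all later $t$, always with that epoch's $S_0$.

**Lemma 4.** Let $\tau$ be the last step of an epoch. There are linear maps $M:S_0\to S_\tau$ and $\Lambda:S_0\to\mathbb R^m$, determined by the schedule, such that $\zeta=MX$ spans the $C_\tau$-orthogonal complement of $\Omega_\tau$ in $S_\tau$, and
$$C_\tau\zeta=X+\Lambda X,\qquad\|\Lambda\|\le2,\qquad\|\Lambda\|_F^2\lesssim r_p,\qquad\|C_\tau^{1/2}(M-K_\tau)\|_F^2\lesssim r_p/\theta_p .$$
Moreover $\zeta^TC_\tau\eta=X^T\eta$ for $\eta\in S_0$, and $\zeta^TC_\tau\zeta\succeq X^TK_\tau X$.

**Proof.** Run the backward recursion with the spaces $S_t$ in place of $\Omega_t$, from step $\tau$ to the first step of the phase. It sends $z$ to a vector $Jz\in S_0$. On $S_\tau$, the map $J$ is the projection onto $S_0$ along $W$.

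At that first step $C\succeq\frac{\theta_p}2P_0$. So Lemma 3, with $\eta=0$ and with $\eta=z$, gives
$$\tfrac{\theta_p}2\|Jz\|^2\le\|z\|_{C_\tau}^2,\qquad \tfrac{\theta_p}2\|P_0(Jz-z)\|^2\le z^T\Big(\Xi(C_\tau,S_\tau)+\theta_p\sum vv^T\Big)z .$$
Put $\Lambda=(J^T-I)P_0$. The second inequality and Lemma 2 give both bounds on $\Lambda$.

For $x\in S_0$, the functional $z\mapsto x^TJz$ depends only on the $C_\tau$-orthogonal projection of $z$ onto $S_\tau$. Let $Mx\in S_\tau$ represent it, so that $C_\tau Mx=J^Tx$. Since $\Omega_\tau=\{z\in S_\tau:X^TJz=0\}$, the columns of $\zeta$ span the stated complement. The first inequality gives $\|C_\tau^{1/2}M\|^2\le2/\theta_p$.

Finally, $J$ is the identity on $S_0$. So $K_\tau x$ is the $C_\tau$-orthogonal projection of $Mx$ onto $S_0$, and $M-K_\tau$ has rank at most $\dim W\lesssim r_p$. The remaining claims follow. □

**Lemma 5 Motivation:** A Gaussian hole is well conditioned, because it is drawn from a space much larger than itself.

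**Lemma 5.** Let $\kappa_e=\max\{\|X\|^2,\ \|(X^TK_\tau X)^{-1}\|/\theta_p\}$. There is an absolute constant $\kappa_0$ such that $\mathbb E_X[\kappa_e^4\mathbf 1\{\kappa_e>\kappa_0\}]\lesssim1/\varphi_e$.

The proof is in Appendix A. Call an epoch *good* if $\kappa_e\le\kappa_0$. We will also use that, for a fixed matrix $G$,
$$\mathbb E_X\|GX\|_F^2\le\frac{2s}\varphi\|G\|_F^2,\qquad\|\Sigma\|_F\le\sqrt{2/\varphi}.\tag{4}$$

**Lemma 6 Motivation:** Holes from different epochs are nearly orthogonal, so their losses do not pile up in one direction.

**Lemma 6.** We have $\|\mathbb E_XL\|_F\lesssim\sqrt{\theta T}$. There are an absolute constant $c_2$ and a random variable $\mathcal N$, with $\mathbb E_X\mathcal N^2\lesssim\theta T$, such that for every $x>0$
$$L\preceq c_2xI+E_x+c_2\theta\sum_{e\text{ good},\ \theta_e>x}X_eX_e^T$$
for some symmetric $E_x$ with $\|E_x\|_F\le\mathcal N$. Here $\theta_e$ is the value $\theta_p$ of the phase containing $e$.

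**Proof.** Put $z_e=\theta_es_e/\sqrt{\varphi_e}$. Within a phase the $\varphi_e$ at least halve and stay above $s_p$. By (1),
$$\sum_ez_e\lesssim\sum_p\sqrt{\theta_pT_p}\lesssim\sqrt{\theta T}.$$

By Lemma 4,
$$H_e=C_\tau\zeta(\zeta^TC_\tau\zeta)^{-1}\zeta^TC_\tau\preceq\kappa_e\theta_e(X+\Lambda X)(X+\Lambda X)^T .$$
So $\|H_e\|\le9\kappa_e^2\theta_e$, and $H_e$ has rank at most $s$. By Lemma 5, $\|H_e\|_F\mathbf 1\{e\text{ not good}\}$ has $L^2$ norm $\lesssim z_e$.

For a good epoch, $H_e\preceq2\kappa_0\theta_e(XX^T+\Lambda XX^T\Lambda^T)$. On that event $\|\Lambda XX^T\Lambda^T\|_F^2\lesssim\|\Lambda X\|_F^2$. By (4), the second summand also has $L^2$ Frobenius norm $\lesssim z_e$. The triangle inequality now gives
$$L\preceq E+2\kappa_0\sum_{e\text{ good}}\theta_eX_eX_e^T,\qquad\mathbb E_X\|E\|_F^2\lesssim\theta T .$$

The matrix $\bar D=\sum_e\theta_es_e\Sigma_e$ has $\|\bar D\|_F\lesssim\sum_ez_e$. This bounds $\|\mathbb E_XL\|_F$.

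Now consider the Gram matrix of the blocks $\sqrt{\theta_e}X_e$. Its off-diagonal part $E'$ satisfies
$$\mathbb E_X\|E'\|_F^2=\sum_{e\ne e'}\theta_e\theta_{e'}s_es_{e'}\operatorname{tr}\Sigma_e\Sigma_{e'}\le\|\bar D\|_F^2 .$$
The good blocks with $\theta_e\le x$ have diagonal Gram blocks of norm at most $\kappa_0x$. By polar decomposition, their sum $\sum\theta_eX_eX_e^T$ is at most $\kappa_0xI$ plus a symmetric matrix of Frobenius norm at most $\|E'\|_F$. Take $\mathcal N=\|E\|_F+2\kappa_0\|E'\|_F$. □

### 3.4 Relative error bound

**Theorem 1.** There is an absolute constant $c$ with the following property. For every $k$, every $\delta\in(0,1/2)$ and every fixed stream $A$, Algorithm 1 keeps at most $k$ rows, and with probability at least $1-\delta$
$$\|A-\pi_B(A)\|_F^2\le\frac c\delta\,\|A-A_k\|_F^2 .$$

We first reduce the theorem to a statement about the holes, and then prove that statement as a lemma.

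Write $\mathrm{OPT}=\|A-A_k\|_F^2$ and $\Delta=\|(A-A_k)\Phi\|_F^2$. Then $T\le\Delta$ and $\mathbb E\Delta=\mathrm{OPT}$. Let $V_k$ contain the top $k$ right singular vectors of $A$, and fix a $\Phi$ that embeds their span. The matrix $G_0=(V_k^T\Phi)^+V_k^T$ satisfies $\|G_0\|\le2$ and $A_k\Phi G_0=A_k$.

Let $P$ project onto those of the top $k$ eigenvectors of $C_n$ with eigenvalue at least $\theta/2$. If $T=0$, take $P=I$ instead. By Lemma 1(a), $\|F(I-P)\|_F^2\le2T$. Hence
$$A=FPG_0+Z,\qquad\|Z\|_F^2\lesssim\mathrm{OPT}+\Delta .$$

Let $Q$ project onto the orthogonal complement of the row space of $B$. Put
$$\Gamma=\tfrac12QG_0^TP,\qquad\tilde Z=\tfrac12QZ^T,\qquad\mathcal L=\|\Gamma C_n^{1/2}\|_F^2 .$$
Then $\|\Gamma\|\le1$ and $\|AQ\|_F\le2\sqrt{\mathcal L}+\|Z\|_F$.

Since $QA^Tu=0$, we have $\Gamma F^Tu=-\tilde Zu$. By (3), $\Gamma C_n\omega=-\tilde Zu+\Gamma\mathsf Ld$. Lemma 3 says that $C_n^{1/2}\omega\mapsto(u,d)$ is an isometry, so
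$$\mathcal L\le\|Z\|_F^2+\operatorname{tr}\Gamma L\Gamma^T.\tag{5}$$

If $T=0$, then $L=0$ and (5) is all we need. Otherwise set $\rho=(T+\|Z\|_F^2)/\theta$. We must show that $\mathbb E\mathcal L\lesssim\theta\rho$.

Let $Q'$ project away two sets of vectors:

- the left singular vectors of $\tilde Z$ with singular value above $\sqrt\theta$;
- the eigenvectors of $\Gamma E_\theta\Gamma^T$ with eigenvalue above $\theta$.

It removes $n_0\le\rho+\mathcal N^2/\theta^2$ dimensions. Put $\Gamma'=Q'\Gamma$ and $Z'=Q'\tilde Z$. The sum in Lemma 6 is empty for $x=\theta$. Therefore, for every outcome,
$$\Gamma'F^Tu=-Z'u,\qquad\|Z'\|^2\le\theta,\qquad\|\Gamma'\mathsf L\|^2\lesssim\theta.\tag{6}$$
Call a phase, and each of its epochs, *recent* if $\theta_p>\theta/(4c_2)$.

**Lemma 7 Motivation:** This is the central step. The hole of an expired epoch is almost contained in the final sketch, even if little mass arrived along it afterward.

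**Lemma 7.** Consider a recent epoch that expires and has $\varphi\ge\rho$. Let $\nu_t=\operatorname{tr}\Sigma K_t$ and $\mu=1-\nu_n/\xi$. Then $\mu>0$ and
$$\mathbb E_X\big[\|\Gamma'X\|_F^2\,\mathbf 1\{\text{good}\}\big]\lesssim\frac s{\mu^2}\sqrt{\rho/\varphi}.$$

**Proof.** Since the epoch is recent, $\theta_p\asymp\theta$ and $s\asymp r_p\lesssim\rho$. Let $\tau$ be its last step. Then $\nu_n\le\nu_{\tau+1}<\xi\le\nu_\tau$. So $\chi=\nu_n/\nu_\tau$ satisfies $1-\chi\ge\mu>0$. Write $\varepsilon=s\sqrt{\rho/\varphi}$, and note that $s\rho/\varphi\le\varepsilon$.

*Step 1: the test vectors.* Let $\Lambda_n=(C_nK_n-I)P_0$. For every $z$,
$$\tfrac{\theta_p}2\|\Lambda_n^Tz\|^2\le\|z-K_nC_nz\|_{C_n}^2=z^T\Xi(C_n,S_0)z .$$
Apply Lemma 1(b) to the indices $i>k+4T/\theta_p$. Apart from $O(\rho)$ of them, the singular values of $\Lambda_n$ have squares summing to $O(\rho)$. Let $X'$ be $X$ with those exceptional right singular directions projected out. By (4),
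$$\mathbb E_X\big[\|X-X'\|_F^2+\|\Lambda_nX'\|_F^2+\|\Lambda X\|_F^2\big]\lesssim\varepsilon.\tag{7}$$
Define
$$\eta_+=K_nX',\qquad\eta_-=\eta_+-\chi K_\tau X .$$
We run the backward recursion on each column of $\omega=\eta_+$. We will see that it stays near $\eta_+$ for $t>\tau$ and near $\eta_-$ for $t\le\tau$.

*Step 2: the perturbations are small.* Let $L'=L-L_\tau$, which is independent of $X$. Put
$$\mathcal E=\|\eta_+\|_{L'}^2+\|\eta_-\|_{L'}^2+\|\zeta-K_\tau X\|_{C_\tau}^2+\theta\|X^T\eta_-\|_F^2 .$$
We claim that
$$\mathbb E_X[\mathcal E\,\mathbf 1\{\text{good}\}]\lesssim\varepsilon/\theta.\tag{8}$$

Each of $\eta_\pm$ is a fixed matrix of norm $O(1/\theta)$ times $X$. By independence, (4) and Lemma 6, the first two terms have expectation
$$\lesssim s\theta^{-2}\|\Sigma\|_F\|\mathbb E_XL\|_F\lesssim\varepsilon/\theta.$$
The third term is bounded by Lemma 4 and (4).

For the fourth term, write
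$$X^T\eta_-=X^T(K_n-\chi K_\tau)X-X^TK_n(X-X').$$
By the choice of $\chi$, every entry of the first matrix has mean zero. Its variance is at most $2\|\Sigma^{1/2}(K_n-\chi K_\tau)\Sigma^{1/2}\|_F^2\lesssim1/(\varphi\theta^2)$, and there are $s^2$ entries. On the good event the second matrix is bounded by (7). This proves (8).

*Step 3: following the recursion.* Assume that the epoch is good. Lemma 3 on the steps $\tau+1,\dots,n$, with $\eta=\eta_+$, gives
$$\|\omega_{\tau+1}-\eta_+\|_{C_\tau}^2+\sum_{t>\tau}\big(\|u_t-f_t^T\eta_+\|^2+\|d_t\|_F^2\big)\lesssim\mathcal E .$$
Hence $\omega_{\tau+1}=\eta_-+\chi\zeta+y$, where $\|y\|_{C_\tau}^2\lesssim\mathcal E$.

By Lemma 4, $\Pi_\tau\zeta=0$ and $(I-\Pi_\tau)\eta_-=\zeta(\zeta^TC_\tau\zeta)^{-1}X^T\eta_-$. The latter has squared $C_\tau$-norm $\lesssim\theta\|X^T\eta_-\|_F^2$. Therefore
$$\|\omega_\tau-\eta_-\|_{C_\tau}^2+\|\delta_\tau-\chi\zeta\|_{C_\tau}^2\lesssim\mathcal E .$$

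Apply Lemma 3 once more, on the steps before $\tau$, with $\eta=\eta_-$. Let $F_{\le\tau}$ be $F$ with its rows after $\tau$ set to zero, and let $\bar u=FK_nX'-\chi F_{\le\tau}K_\tau X$. Altogether,
$$\|u-\bar u\|_F^2+\sum_{t\ne\tau}\|d_t\|_F^2+\|\delta_\tau-\chi\zeta\|^2_{C_\tau}\lesssim\mathcal E.\tag{9}$$

*Step 4: recovering the hole.* Substitute $C_n\eta_+=X'+\Lambda_nX'$ and $C_\tau\zeta=X+\Lambda X$ into (3):
$$(1-\chi)X=F^Tu+\big[X-X'-\Lambda_nX'+\chi\Lambda X\big]+C_\tau(\delta_\tau-\chi\zeta)+\sum_{t\ne\tau}C_t\delta_t .$$
Multiply by $\Gamma'$ and bound the squared Frobenius norms of the four terms.

1. By (6), the first is $\lesssim\theta\|u-\bar u\|_F^2+\|Z^T\bar u\|_F^2$. Both $\|FK_n\|^2$ and $\|F_{\le\tau}K_\tau\|^2$ are at most $2/\theta_p$, and $Z$ does not depend on the holes. So (4) gives $\mathbb E_X\|Z^T\bar u\|_F^2\lesssim\varepsilon$.
2. The second is bounded by (7).
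3. The columns of $\delta_\tau-\chi\zeta$ are $C_\tau$-orthogonal to $\Omega_\tau$. On such vectors $C_\tau$ agrees with $\Xi(C_\tau,\Omega_\tau)$, whose norm is $O(\theta)$ in a good epoch. So the third is $\lesssim\theta\mathcal E$.
4. By (6) and (9), the fourth is $\lesssim\theta\mathcal E$.

The lemma follows from (8) and (9). □

**Proof of Theorem 1.** We first sum over the holes. The quantities $\nu_n$ and $\varphi$, and whether the phase is recent, are determined before $\xi$ is drawn. Since $\xi$ is uniform on an interval of the form $[x,2x]$, conditionally on the past we have
$$\mathbb E[\mu^{-1/2}\mathbf 1\{\xi>\nu_n\}]\le3 .$$

We always have $\mathbb E_X\|\Gamma'X\|_F^2\le s$, and $\min(1,y)\le y^{1/4}$. So an epoch covered by Lemma 7 contributes $\lesssim s(\rho/\varphi)^{1/8}\mu^{-1/2}$. Averaging over $\xi$ removes the factor $\mu^{-1/2}$. The remaining terms form a geometric series with sum $O(s_p)$ in each phase.

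A recent phase has at most one epoch that does not expire, and $O(1+\log_+(\rho/s_p))$ epochs with $\varphi<\rho$. Each of these contributes at most $s_p$. Since $s_p\lesssim\rho$, a recent phase contributes
$$\lesssim\sqrt{\rho s_p}\lesssim\sqrt\rho\,\sqrt{\theta_pT_p}/\theta .$$
By (1),
$$\mathbb E\sum_{e\text{ recent, good}}\|\Gamma'X_e\|_F^2\lesssim\rho.\tag{10}$$

Now split the trace in (5) according to $I-Q'$ and $Q'$. Apply Lemma 6 with $x=\theta$ to the first part and with $x=\theta/(4c_2)$ to the second:
$$\mathcal L\le\|Z\|_F^2+c_2\theta n_0+\mathcal N\sqrt{n_0}+\frac\theta4\|\Gamma\|_F^2+\mathcal N\|\Gamma\|_F+c_2\theta\sum_{e\text{ recent, good}}\|\Gamma'X_e\|_F^2 .$$
Because $\Gamma=\Gamma P$, we have $\|\Gamma\|_F^2\le2\mathcal L/\theta$. The two terms containing $\|\Gamma\|_F$ therefore total at most $\frac34\mathcal L+2\mathcal N^2/\theta$. Rearranging and using (10),
$$\mathbb E\mathcal L\lesssim\theta\rho=T+\|Z\|_F^2\lesssim\mathrm{OPT}+\Delta .$$
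Averaging over $\Phi$ gives $\mathbb E[\|AQ\|_F^2\,\mathbf 1\{\Phi\text{ embeds }V_k\}]\lesssim\mathrm{OPT}$. Markov's inequality completes the proof. □

### 3.5 Time complexity

Every cut is followed by growth of $W$ or by a new stage. Cutting therefore adds $O(k)$ steps per phase, and the number of phases is logarithmic in the growth of $\theta_pT_p$.

A step computes the features, performs $O(1)$ matrix operations of order $m$ (including eigendecompositions), and updates $B$ in $O(dk^2)$ operations. If $\Omega$ and its basis are unchanged, then $RO=I$, and updating $B$ takes only $O(k\operatorname{nnz}(a))$ operations.

### 3.6 Space complexity

Step 4 can overwrite $B$ one column at a time. All other matrices live in feature space, and $\Phi$ is generated from a short seed. The memory is $kd+O(k^2\log^2(1/\delta))$ numbers besides the current row.

## 4. DETERMINISTIC RULES

A *mixing rule* keeps $l$ rows, initially zero. When a row $a$ arrives, the rule sees the Gram matrix of these $l+1$ vectors, and the features $\Phi^Ta$ for some fixed $\Phi$. It may remember everything it has seen. It then replaces its rows by $l$ linear combinations of the $l+1$ vectors. At the end it outputs $k$ combinations of its rows.

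GFD with a buffer of $l+1$ rows is a mixing rule for all weights and thresholds, since its update can be computed from the Gram matrix. So is the truncated incremental SVD.

**Theorem 2.** Let $k\le l$ and $\epsilon>0$. If $d-\operatorname{rank}\Phi$ is large enough in terms of $l$ and $\epsilon$, then every deterministic mixing rule has ratio at least $\frac{l+1}{l+1-k}-\epsilon$ on some stream.

The proof uses the following lemma, proved in Appendix B.

**Lemma 8.** For all $q$ and $\alpha\in(0,1)$ there is an $n$ with the following property. For any unit vectors $v_1,\dots,v_n\in\mathbb R^q$, there are $q\times q$ contractions $G_0=0,G_1,\dots,G_n$ such that $G_t=G_{t-1}$ on $v_t^\perp$, $\|G_n\|\le\alpha$, and $\sum_t\|G_tv_t\|^2\ge(1-\alpha)n$.

**Proof of Theorem 2.** Put $q=l+1$. In a space $\mathbb R^{l+n}\subseteq\ker\Phi^T$, run the rule on orthonormal rows $e_1,\dots,e_n$. Let $U_0$ be their orthogonal complement in this space. Inductively choose an $l$-dimensional subspace $U_t$ of $U_t^+=U_{t-1}\oplus\mathbb Re_t$ that contains the stored rows.

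Suppose a linear map $\psi$ into $\ker\Phi^T$ is isometric on every $U_t^+$. On the stream $\psi(e_t)$, the rule sees the same Gram matrices and makes the same choices. Its output then lies in $\psi(U_n)$. We construct such a $\psi$.

First map $U_0$ isometrically into $\mathbb R^q$. Extend this map $j$ by letting $v_t=j(e_t)$ be a unit normal to $j(U_{t-1})$. Then $j$ is isometric on each $U_t^+$.

Take the $G_t$ from Lemma 8. Define $g=0$ on $U_0$ and $g(e_t)=G_tv_t$. By induction $g=G_tj$ on $U_t^+$, so the form $\langle x,y\rangle-\langle gx,gy\rangle$ is PSD there. A Gram representation of this form on $U_{t-1}$ extends to $U_t^+$ using one new coordinate. This produces a map $g'$ such that $\psi=(g,g')$ is isometric on every $U_t^+$.

The matrix $A$ with rows $\psi(e_t)$ has squared Frobenius norm $n$. At most $\alpha n$ of it lies outside the first $q$ coordinates. Hence
$$\|A-A_k\|_F^2\le(1-k/q+\alpha)n.$$
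On the other hand, a unit vector of $\psi(U_n)$ has norm at most $\alpha$ on those coordinates. So $\|\pi_B(A)\|_F\le\alpha\sqrt n+\sqrt{\alpha n}$, and the error is at least $(1-4\alpha)n$. Choose $\alpha$ small enough. □

## 5. DISCUSSION

Theorem 2 shows that the gains from tuning GFD weights observed in [10] cannot extend to the worst-case ratio. Theorem 1 escapes this bound by choosing its features and holes at random.

Using our algorithm for $l<2k$ and FD for $l\ge2k$ gives ratio $1+O(k/l)$, with probability $0.99$, over the whole range $l\ge k$. The blow-up of the classical bounds near $l=k$ is therefore not intrinsic to the problem.

Our guarantee concerns projection error only, and the stream must not depend on the algorithm's random choices. We have run no experiments. We do not know the best constant, or whether a randomized rule that sees only Gram matrices can achieve a constant ratio.

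## 6. CONCLUSIONS

In one pass, $k$ stored rows and $O(k^2)$ further numbers suffice to approximate the best rank-$k$ projection within a constant factor. For deterministic mixing rules the best possible factor is exactly $k+1$, and Frequent Directions attains it.

## 7. REFERENCES

[1] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 41, 1981.

[2] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

[3] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

[5] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *J. Algorithms*, 12, 1991.

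[6] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 92, 2015.

[7] M. Ghashami, A. Desai, and J. M. Phillips. Improved practical matrix sketching with guarantees. *ESA*, 2014.

[8] M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. *SODA*, 2014.

[9] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[10] Q. Liao. Frequent Directions for matrix sketching with provable bounds: a generalized approach. Report, MIT, 2014.

[11] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[12] D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28, 1985.

[13] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NIPS*, 2017.

[14] D. P. Woodruff. Low rank approximation lower bounds in row-update streams. *NIPS*, 2014.

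[15] D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

## APPENDIX

### A. PROOF OF LEMMA 5

Let $N=\lfloor\varphi/128\rfloor$, so that $N\ge16s\ge48$. The matrix $\Sigma$ has trace $1$ and norm at most $2/\varphi$. The matrix $\Sigma^{1/2}K_\tau\Sigma^{1/2}$ has trace at least $1/(32\theta_p)$ and norm at most $4/(\varphi\theta_p)$.

Let $H$ be either matrix. Then $\operatorname{tr}H\ge N\|H\|$. So the eigenvalue vector of $H$ is a convex combination of vectors with $N$ entries equal to $\operatorname{tr}H/N$ and all others zero. For a standard Gaussian $G$ with $s$ columns, $G^THG/\operatorname{tr}H$ is therefore a convex combination of matrices distributed as $G_N^TG_N/N$, where $G_N$ is an $N\times s$ standard Gaussian matrix.

For any constant $c$, the functions $Y\mapsto(\|Y\|-c)_+^4$ and $Y\mapsto(\|Y^{-1}\|-c)_+^4$ are convex on positive definite matrices. By Jensen's inequality, it suffices to bound their expectations at $Y=G_N^TG_N/N$.

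We use the standard bound $\Pr(\|G_N\|\ge\sqrt N+\sqrt s+x)\le e^{-x^2/2}$, and [9, Proposition 10.4]:
$$\Pr\Big(\|G_N^+\|\ge\frac{e\sqrt N}{N-s+1}\,x\Big)\le x^{-(N-s+1)}\qquad(x\ge1).$$
For a large absolute $c$, integrating these tails shows that both expectations are $O(e^{-\Omega(N)})$. Finally, $y^4\mathbf 1\{y>2c\}\le16(y-c)_+^4$. □

### B. PROOF OF LEMMA 8

Choose parameters in the following order: a small $\lambda>0$, an integer $h$ so large that $\gamma=3/(h\lambda)$ is small, $J=\lceil h/\lambda\rceil$, and an integer $N\ge Jh^2/\lambda$. Let $n=J^N$.

*A regular scale.* Split $\{1,\dots,n\}$ recursively into $J$ equal intervals. Let $\Sigma_I$ be the average of $v_tv_t^T$ over an interval $I$. Along a random path in this tree, the $\Sigma_I$ form a martingale of Frobenius norm at most $1$. So at some level the mean squared increment is at most $1/N$.

Call an interval $I$ of that level *regular* if each of its children $I'$ has $\|\Sigma_{I'}-\Sigma_I\|_F\le1/h$. By Markov's inequality, all but a fraction $\lambda$ of these intervals are regular.

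*One interval.* On a regular $I$, let $\sigma_t=1$ on the first $h$ children, $-1$ on the last $h$, and $0$ in between. For $t\in I$ define
$$H_t=\frac J{h|I|}(\Sigma_I+\lambda\,\mathrm{Id})^{-1}\sum_{i\in I,\ i\le t}\sigma_iv_iv_i^T .$$
Then $H_t$ is within $\gamma$, in operator norm, of $x_t(\Sigma_I+\lambda\,\mathrm{Id})^{-1}\Sigma_I$ for some $x_t\in[0,1]$. We can take $x_t=1$ on the middle children and $x_t=0$ at the end of $I$. On the other intervals put $H_t=0$.

*Joining the intervals.* The Bárány–Grinberg theorem [1] states that any sequence in the unit ball of a $D$-dimensional normed space has a signing whose partial sums all have norm at most $2D$. Apply it, with $D=q^2$, to the end values of the intervals.

Let $G_t$ be the signed sum of the earlier end values and the current $H_t$, divided by $1+\gamma'$, where $\gamma'=(2q^2+1)\gamma$. Then $\|G_t\|\le1$, $\|G_n\|\le\gamma'$, and $G_t=G_{t-1}$ on $v_t^\perp$.

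The middle children of regular intervals cover at least a fraction $1-3\lambda$ of all indices. On them,
$$(1+\gamma')\|G_tv_t\|\ge1-\gamma'-\lambda\|(\Sigma_I+\lambda\,\mathrm{Id})^{-1}v_t\| .$$
The mean square of the last term over $I$ is $\lambda^2\operatorname{tr}\Sigma_I(\Sigma_I+\lambda\,\mathrm{Id})^{-2}\le q\lambda/4$. Taking $\lambda$ and $\gamma$ small enough proves the lemma. □
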